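# Kernel-Free Adaptive Control of Traffic Flow Models: Local Stabilization of Unknown Quasilinear Hyperbolic Systems with Dissipative Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping controllers for the Aw–Rascle–Zhang (ARZ) traffic model solve a kernel PDE, or evaluate a neural surrogate of it, whenever the parameter estimate changes. Their guarantees concern the linearized model. This paper removes the kernel computation and treats the nonlinear model. The feedback gains are updated directly from boundary measurements, at a cost linear in their number. We prove that this law locally exponentially stabilizes, in $C^1$, strictly hyperbolic $n+m$ quasilinear systems with nonzero speeds and dissipative reflections, when all incoming waves are actuated at one end and all outgoing waves are measured at the other. The speeds, sources, reflections, and actuator and sensor maps are unknown and may drift slowly. The equilibrium and a priori bounds must be known. Small disturbances enter with linear gain, and the result is global for linear plants. Any decay rate can be prescribed when the actuated end does not reflect, as with a variable speed limit. For $2\times2$ systems, the restriction that reflections place on the rate is sharp up to its endpoint.

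## 1. Introduction

The ARZ model (Aw and Rascle, 2000; Zhang, 2002) describes congested traffic by two waves traveling in opposite directions. Backstepping stabilizes its linearization from the outlet of a road segment (Yu and Krstic, 2019), with gains that depend on the drivers' relaxation time. Since this parameter is poorly known, adaptation is natural. The standard adaptive designs for hyperbolic PDEs are indirect (Bernard and Krstic, 2014; Anfinsen and Aamo, 2019). They estimate the plant and convert each estimate into gains through a kernel PDE or a Volterra equation.

Neural operators were introduced to speed up this conversion, by Lamarque et al. (2024) for a scalar PDE, and by Lv et al. (2024) and Lyu et al. (2025) for traffic. The last paper is our starting point. It proves asymptotic regulation of the linearized ARZ model with known wave speeds and a fully measured state. For quasilinear systems, local stabilization is available when the model is known (Coron et al., 2013; Hu et al., 2019). Krstic (2026) combines adaptation and neural operators for transport equations with Volterra nonlinearities, again through kernels. We know of no earlier adaptive boundary stabilization theorem for general quasilinear systems with large uncertainty.

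This paper makes three contributions.

1. We design a direct adaptive law. It needs no kernel equation, no trained operator and no estimate of the coupling coefficients.
2. We prove that it locally stabilizes unknown, slowly drifting $n+m$ quasilinear systems, with a linear gain from small disturbances (Theorem 4). Assumptions 1 and 2 require strict hyperbolicity, $m$ actuators and $m$ sensors at opposite ends, known bounds, and dissipative reflections. The in-domain couplings need not be small or dissipative. In the setting of Hu et al. (2019) the reflection condition is void, so their arbitrary decay rate is attained, here in $C^1$, without the model and without interior measurements.
3. We apply the theorem to the nonlinear ARZ model near a congested equilibrium, with unknown relaxation time, pressure and fundamental diagram (Corollary 6). For linear plants with one input and rationally independent loop delays, knowing the model cannot improve the supremal rate in our estimate (Proposition 7).

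Several ingredients are classical. Direct adaptation of a predictor follows Goodwin et al. (1980), and the delayed regressor is that of filtered-x LMS (Widrow and Stearns, 1985). Our triangular correction is an analogue of interactor estimation (Dugard et al., 1984). The relative dead zone follows Kreisselmeier and Anderson (1986). Miller and Shahab (2018) showed, in finite dimensions, that scale-invariant normalization yields exponential bounds. The error-driven search goes back to Mårtensson (1985), Fu and Barmish (1986), and Logemann and Mårtensson (1992). Those schemes search through complete controllers, whereas ours searches only a box of fixed dimension. Input–output representations related to Lemma 2 were obtained by backstepping in Auriol and Di Meglio (2019).

## 2. Direct Adaptive Control Design

On a road of unit length, the ARZ model for the density $\rho$ and speed $\mathsf v$ is
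$$
\rho_t+(\rho\mathsf v)_x=0,\qquad (\partial_t+\mathsf v\partial_x)\big(\mathsf v+\mathsf p(\rho)\big)=\frac{V_e(\rho)-\mathsf v}{\tau}. \tag{1}
$$
Here $\mathsf p$ is the pressure, $V_e$ the equilibrium speed and $\tau$ the relaxation time. Near a congested equilibrium, (1) is the case $n=m=1$ of
$$
\begin{aligned}
Z_t+A(x,t,Z)Z_x&=F(x,t,Z),\qquad Z=(v,u)\in\mathbb R^m\times\mathbb R^n,\\
u(0,t)&=G\big(t,v(0,t),d_0(t)\big),\\
v(1,t)&=H\big(t,u(1,t),U(t)+d_1(t)\big),\\
y(t)&=Y\big(t,v(0,t)\big)+d_2(t).
\end{aligned}\tag{2}
$$
The input $U$ and output $y$ lie in $\mathbb R^m$. The disturbances $d_0,d_1$ are $C^1$, and the sensor noise $d_2$ is continuous. We put
$$d=|d_0|+|\dot d_0|+|d_1|+|\dot d_1|+|d_2|.$$
We write $|\cdot|$ for the largest absolute entry and $\|\cdot\|$ for the supremum over $x\in[0,1]$. The components of $u$ carry the indices $m+1,\dots,m+n$. Fix an integer $M\ge2$ and a number $\kappa>0$.

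**Assumption 1.** The following hold wherever the state, input and disturbance arguments have size at most $1/M$.

- $A=L^{-1}\operatorname{diag}(\lambda_k)L$, with $L(x,t,0)=I$.
- The maps $L,L^{-1},\lambda_k,F,G,H,Y$ have $C^2$ norms at most $M$. The last four vanish when those arguments vanish.
- $\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_{m+n}$, and consecutive members of this chain differ by at least $1/M$.
- $\partial_UH(t,0,0)$ and $\partial_vY(t,0)$ have inverses bounded by $M$.

The *frozen linearization* at a given time consists of the following matrices, evaluated at that time and at the origin:
$$
\Lambda(x)=\operatorname{diag}(\Lambda_k)=A,\quad \Sigma(x)=\partial_ZF,\quad Q=\partial_vG,
$$
$$
P=\partial_uH,\quad B_0=\partial_UH,\quad S^{-1}=\partial_vY.
$$
The plant has *drift at most $\delta$* if the time derivatives of these six matrices are bounded by $\delta$. Changing the sign of $v_1$ if necessary, we take $\det S>0$.

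The transit times and amplifications are
$$
D_k=\int_0^1\frac{dx}{|\Lambda_k|}\in[1/M,M],\qquad b_k=\exp\int_0^1\frac{\Sigma_{kk}}{|\Lambda_k|}\,dx .
$$
Set $B=\operatorname{diag}(b_1,\dots,b_m)B_0$, with rows $B_i$. For $i,j\le m<k$, set $\gamma_{ikj}=b_iP_{ik}b_kQ_{kj}$ and
$$
(\mathcal R\xi)_i(t)=\sum_{k,j}\gamma_{ikj}\,\xi_j(t-D_i-D_k),\qquad
\Gamma_{ij}(\kappa)=\sum_k|\gamma_{ikj}|e^{\kappa(D_i+D_k)} .
$$

**Assumption 2.** For every frozen linearization, the spectral radius of $\Gamma=\Gamma(\kappa)$ is at most $1-1/M$.

This is a weighted form of the classical $C^1$ dissipativity condition (Li, 1994). It does not involve the off-diagonal entries of $\Sigma$, which may make the open loop unstable. It holds for every $\kappa$ if $P=0$.

Throughout, $C$ and $O(\cdot)$ involve constants depending only on $n,m,M,\kappa$. Constants $C_N$ may also depend on the design parameters $N$ and $\ell$ introduced next.

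**Feedback.** Let $N$ be a perfect square, and put $\omega=N^{-1/2}$ and $\eta=N^{-1/4}$. Signals are set to zero at negative times. For a mesh $\Delta$, define hat functions and moving averages by
$$
\psi_l^\Delta(s)=(1-|s/\Delta-l|)_+,\qquad \varphi_l^\Delta[f]=\Delta^{-1}\psi_l^\Delta*f .
$$
The adapted gains are
$$
\hat K(s,t)=\sum_{l=1}^{2MN-1}\hat K_l(t)\psi_l^{1/N}(s),\qquad
\hat h(s,t)=\sum_{l=1}^{M/\omega-1}\hat h_l(t)\psi_l^{\omega}(s).
$$
Here $\hat K_l$ is $m\times2m$, and $\hat h_l$ is $m\times m$ and strictly lower triangular. For a time-dependent gain we write $(k(t)*f)(t')=\int k(s,t)f(t'-s)\,ds$. With $z=(y,U)$, the control law is
$$
U(t)=(\hat K(t)*z)(t). \tag{3}
$$

**Sweep.** The constants $R_0,R$ below are fixed in Lemma 3. Let $\chi$ be a 1-Lipschitz, $\ell$-periodic curve in the box
$$
\Pi=[0,M]^m\times[1,R]^m\times[-R,R]^{m\times m}\times[-R,R]^{m\times m}.
$$
A scalar state $\vartheta$ selects $(\hat D,\hat p,\hat B,\hat\Xi)=\chi(\vartheta)$. We put $\hat S=\mathcal S(\hat\Xi)$, where
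$$\mathcal S(\Xi)=e^{(\Xi-\Xi^T)/2}\,e^{(\Xi+\Xi^T)/2}.$$
Without further information on the plant, we take $\chi$ to pass within $N^{-2}$ of every point of $\Pi$. A closed path through a grid does so with $\ell\le CN^{4m(m+1)}$.

**Update laws.** For any $r_0>0$, define
$$
r(t)=\max\Big\{r_0e^{-\kappa t},\ \sup_{0\le s\le t}e^{-\kappa(t-s)}|z(s)|\Big\},\qquad
\bar y=\hat Sy,\qquad e(t)=\bar y(t)-(\hat h(t)*\bar y)(t), \tag{4}
$$
$$
\epsilon_i=\operatorname{sgn}(e_i)\,\big(|e_i|/r-\eta\hat p_i\big)_+ . \tag{5}
$$
The updates are
$$
\begin{aligned}
\dot{\hat K}_l&=\operatorname{Proj}_R\Big\{-\frac{\omega}{r}\sum_{i=1}^m\epsilon_i\,\hat B_i^T\,\varphi_l^{1/N}[z](t-\hat D_i)^T,\ \hat K_l\Big\},\\
\dot{\hat h}_{l,ij}&=\operatorname{Proj}_{R_0}\Big\{\frac{\omega^2}{r}\,\epsilon_i\,\varphi_l^{\omega}[\bar y_j](t),\ \hat h_{l,ij}\Big\},\qquad j<i,\\
\dot\vartheta&=N^{-4}|\epsilon| .
\end{aligned}\tag{6}
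$$
The projection acts entrywise. It is given by $\operatorname{Proj}_R\{g,\theta\}=g\,(1-(|\theta|-R)_+)$ if $g\theta>0$, and by $g$ otherwise. It is locally Lipschitz and leaves $[-R-1,R+1]$ invariant. On that interval,
$$
|\operatorname{Proj}_R\{g,\theta\}|\le|g|,\qquad (\theta-\theta^\circ)\operatorname{Proj}_R\{g,\theta\}\le(\theta-\theta^\circ)g\quad\text{if }|\theta^\circ|\le R. \tag{7}
$$
The gains start anywhere in their invariant intervals, and $\vartheta(0)$ is arbitrary.

For each mesh, the averages $\varphi_l^\Delta$ are delayed copies of one signal. Evaluating (3)–(6) therefore takes $O(N)$ operations.

The following bounds follow from the definitions, for any continuous $y$ and $0\le s\le t$:
$$
\begin{gathered}
|z(t-s)|\le r(t-s)\le e^{\kappa s}r(t),\qquad |\epsilon|\le C,\qquad |\partial_t\hat K|\le C\omega,\qquad|\partial_t\hat h|\le C\omega^2|\epsilon|,\\
|U(t)|\le C\int_{t-2M}^t|z|,\qquad |\dot U|+\Big|\frac{d}{dt}\varphi_l^{1/N}[z]\Big|\le CNr .
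\end{gathered}\tag{8}
$$
Moreover, $U$ is $C^1$ and $U(0)=\dot U(0)=0$.

## 3. Existence and Approximation of Predictor Gains

Fix a frozen linearization. A *triple* $(Z,U,y)$ on a time interval consists of any $C^1$ function $Z$ and any continuous $U,y$. We write $\xi(t)=v(0,t)$ and $z=(y,U)$. The *residuals* of the triple are
$$
f=Z_t+\Lambda Z_x-\Sigma Z,\qquad u(0,\cdot)-Q\xi,\qquad v(1,\cdot)-Pu(1,\cdot)-B_0U,\qquad y-S^{-1}\xi .
$$
In this section, $\mathcal E$ is their supremum over the time interval involved.

**Lemma 1 (A priori bounds).** *Every triple satisfies the following.*

*(a) For $t'\ge t$, $\ \|Z(t')\|\le Ce^{C(t'-t)}\big(\|Z(t)\|+\sup_{[t,t']}|U|+\mathcal E\big)$.*

*(b) $\|Z(t)\|+|U(t)|\le C\big(\sup_{[t-M,t+M]}|y|+\mathcal E\big)$.*

*(c) $\sup_{[t-M,t]}\|Z\|\le C\big(\sup_{[t-2M,t]}|z|+\mathcal E\big)$.*

*(d) Let $i\le m$ and $\mathcal T_i=\{(x,s):s\ge t,\ s+\int_0^x|\Lambda_i|^{-1}\le t+D_i\}$. Then*
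$$
\sup_{\mathcal T_i}|Z|\le C\Big(\|Z(t)\|+\sum_{j<i}\sup_{[t,t+D_i]}|\xi_j|+\mathcal E\Big).
$$

**Proof.** (a) In a time step shorter than $1/M$, no characteristic crosses $[0,1]$. Integrate backward along characteristics through at most one reflection, apply Gronwall's inequality, and iterate.

(b) Let $a(x)=\max\{|Z(x,s)|:|s-t|\le M(1-x)\}$. Characteristics followed toward $x=0$ stay in this region, so
$$a(x)\le a(0)+C\int_0^xa+C\mathcal E.$$
The relations at $x=0$ bound $a(0)$, and Gronwall's inequality bounds $Z$. The relation at $x=1$ then bounds $U$.

(c) Apply (b) at time $t-M$, and then (a).

(d) Put $\mu_k=|\Lambda_k|$ and $1/\mu_0=0$, and introduce the tilted time
$$\sigma(x,s)=s-t+\frac12\int_0^x\Big(\frac1{\mu_i}+\frac1{\mu_{i-1}}\Big).$$
Along a $k$-characteristic, $d\sigma/ds\ge1/(2M^2)$ if $k\ge i$, and $d\sigma/ds\le-1/(2M^2)$ if $k<i$.

Follow each characteristic in the direction of decreasing $\sigma$. In that direction $s+\int_0^x\mu_i^{-1}$ does not increase, so the curve stays in $\mathcal T_i$. It ends on $x=0$ if $k<i$, on $s=t$ if $i\le k\le m$, and on one of these two sides if $k>m$.

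Let $a(\sigma')$ be the supremum of $|Z|$ on $\mathcal T_i\cap\{\sigma\le\sigma'\}$, and let $a_0$ be the bracket in (d). On this set we obtain $|v|\le Ca_0+C\int_0^{\sigma'}a$. Since $u(0,\cdot)=Q\xi+O(\mathcal E)$, the same bound follows for $u$. Gronwall's inequality concludes the proof. ∎

The next lemma gives a relation that is linear in the unknown gains.

**Lemma 2 (Predictor identity).** *There are $K:[0,2M]\to\mathbb R^{m\times2m}$ and a strictly lower triangular $h:[0,M]\to\mathbb R^{m\times m}$, with supremum and total variation at most $C$, such that every triple on $[t-3M,t]$ satisfies*
$$
\xi_i(t)=(\mathcal R\xi)_i(t)+B_i\,(U-K*z)(t-D_i)+(h*\xi)_i(t)+O(\mathcal E),\qquad i\le m. \tag{9}
$$

**Proof.** Fix $i$ and translate time so that $t=D_i$. Define
$$
I_0(s)=\int_{-M}^sz\quad\text{on }[-2M,0],\qquad I_j(s)=\int_0^s\xi_j\quad\text{on }[0,D_i],\quad 1\le j<i .
$$
Let $\mathcal N$ be the largest of $\mathcal E$ and the suprema of these functions. We first show that
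$$
\mathcal L:=\xi_i(D_i)-(\mathcal R\xi)_i(D_i)-B_iU(0)=O(\mathcal N). \tag{10}
$$

Let $Z_*=(v_*,u_*)$ solve $\Lambda Z_*'=\Sigma Z_*-Z(\cdot,-M)$ with $Z_*(0)=0$. Put $U_*=B_0^{-1}(v_*(1)-Pu_*(1))$ and
$$
\tilde Z=Z_*+\int_{-M}^sZ,\qquad \tilde U=U_*+\int_{-M}^sU,\qquad\tilde y=\int_{-M}^sy .
$$
The residuals of this triple vanish at $s=-M$, and their time derivatives are the original residuals. They are therefore $O(\mathcal E)$. Lemma 1(b) at time $-M$ gives $U_*=O(\mathcal N)$. Parts (c) and (d) at time $0$ then give $\tilde Z=O(\mathcal N)$ on $([0,1]\times[-M,0])\cup\mathcal T_i$.

Take a $k$-characteristic that crosses $[0,1]$ within this set. Along it, for $j\ne k$,
$$
\frac{dZ_k}{ds}=\Sigma_{kk}Z_k+\sum_{j\ne k}\Sigma_{kj}Z_j+O(\mathcal E),\qquad
\frac{d\tilde Z_j}{ds}=\Big(1-\frac{\Lambda_k}{\Lambda_j}\Big)Z_j+O(\mathcal N).
$$
The functions
$$
\pi_{kj}=\frac{\Sigma_{kj}\Lambda_j}{\Lambda_j-\Lambda_k} \tag{11}
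$$
have $C^1$ norms at most $C$. Hence $w=Z_k-\sum_{j\ne k}\pi_{kj}\tilde Z_j$ satisfies $dw/ds=\Sigma_{kk}w+O(\mathcal N)$, and
$$Z_k(\text{exit})=b_kZ_k(\text{entry})+O(\mathcal N).$$
Apply this to the $i$-characteristic from $(1,0)$ to $(0,D_i)$, and to each $k$-characteristic with $k>m$ from $(0,-D_k)$ to $(1,0)$. Combining the results with the boundary relations gives (10).

By (10), $\mathcal L$ is a well-defined linear functional, of norm at most $C$, of the tuple formed by $I_0$, the $I_j$ and the residuals. These tuples form a subspace of a product of spaces of continuous functions. The Hahn–Banach and Riesz theorems give
$$
\mathcal L=\int I_0\cdot d\mathfrak m_0+\sum_{1\le j<i}\int I_j\,d\mathfrak m_j+O(\mathcal E),
$$
where the measures have total variation at most $C$ and do not depend on the triple.

By Fubini's theorem, the integrals equal $(k_i*z)(0)$ and $(h_{ij}*\xi_j)(D_i)$. The functions $k_i,h_{ij}$ are built from distribution functions of the measures, so their supremum and variation are at most $C$. Finally, set $K=-B^{-1}k$, where $k$ has rows $k_i$. ∎

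The gains $K$ and $h$ are used only in the analysis. We now approximate them on the controller's meshes.

For a gain $\hat h$ with rows $\hat h_j$, extended by zero, let $k^\sharp[\hat h]$ be the $m\times2m$ gain on $[0,2M]$ with rows
$$
k_i^\sharp[\hat h](s)=\Big(\sum_{k,j}\gamma_{ikj}\,\hat h_j(s-D_k)\,S,\ \ 0\Big).
$$
Let $h^\circ$ be the nodal interpolant of $h$ in the basis used for $\hat h$. Let $K^\circ[\hat h]$ be the nodal interpolant of $K-B^{-1}k^\sharp[\hat h]$ in the basis used for $\hat K$.

A *matching point* of the frozen linearization is a point $\big((D_i)_{i\le m},\,p,\,\operatorname{diag}(c)B,\,\Xi\big)\in\Pi$ such that $c\in[1/R,R]^m$ and
$$
\mathcal S(\Xi)=S,\qquad(\Gamma p)_i\le p_i-1,\qquad\sum_ic_ip_i\Gamma_{ij}\le c_jp_j . \tag{12}
$$

**Lemma 3 (Choice of the bounds).** *There are $R_0$ and $R$, depending only on $n,m,M,\kappa$, such that the following hold for every frozen linearization.*

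*(a) $|h^\circ|\le R_0$ and $\|h-h^\circ\|_{L^1}\le C\omega$.*

*(b) If $|\hat h|\le R_0+1$, then $|K^\circ[\hat h]|\le R$ and $\|K-B^{-1}k^\sharp[\hat h]-K^\circ[\hat h]\|_{L^1}\le C\omega$. The map $\hat h\mapsto K^\circ[\hat h]$ is affine, and $C$-Lipschitz in the supremum norm.*

*(c) A matching point exists, and $R\ge\max\{M,|B|,|B^{-1}|\}$.*

**Proof.** Interpolation on a mesh $\Delta$ does not increase the supremum. Its $L^1$ error is at most $C\Delta$ times the sum of the supremum and the variation. This proves (a) and fixes $R_0$.

The gain $k^\sharp[\hat h]$ is bounded by $C(R_0+1)$ and has variation at most $C/\omega$. Since $1/(N\omega)=\omega$, (b) follows for $R$ large.

For (c), let $p=(I-\Gamma)^{-1}\mathbf 1$, $q=(I-\Gamma^T)^{-1}\mathbf 1$ and $c_i=q_i/p_i$. The Neumann series gives $p_i,q_i\ge1$. The admissible matrices $\Gamma$ lie in a compact set on which $I-\Gamma$ is invertible, so $p_i,q_i\le C$. Both inequalities in (12) hold. Since $\det S>0$, the polar decomposition gives $S=\mathcal S(\Xi)$ with $|\Xi|\le C$. Enlarge $R$ accordingly. ∎

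## 4. Stabilization under Directly Adapted Gain Feedback

**Theorem 4 (Kernel-free adaptive stabilization).** *Let $0<\alpha<\kappa$. There is $N_0=N_0(n,m,M,\kappa)$ such that, for every perfect square $N\ge N_0$ and every $\ell>0$, there are $\delta,C_*>0$ with the following property.*

*Let the plant (2) satisfy Assumptions 1 and 2 and have drift at most $\delta$. Let $\chi$ pass within $N^{-2}$ of a matching point of each frozen linearization, which is automatic if $\chi$ is $N^{-2}$-dense in $\Pi$. Let $Z_0\in C^1$ satisfy the $C^1$ compatibility conditions, and suppose that*
$$
\|Z_0\|_{C^1}+r_0+\sup_{t\ge0}d(t)\le\delta. \tag{13}
$$
*Then the closed loop (2)–(6) has a unique global solution with $Z\in C^1$, and*
$$
\|Z(t)\|_{C^1}+r(t)\le C_*\Big[e^{-\alpha t}\big(\|Z_0\|_{C^1}+r_0\big)+\sup_{0\le s\le t}e^{-\alpha(t-s)}d(s)\Big]. \tag{14}
$$
*The constants do not depend on the plant, the initial gains or $r_0$. If the plant is linear, (13) is not needed.*

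The estimate also bounds the input, since $|U|\le r$. Compatibility at $x=1$ can be arranged by a short input transient, counted as part of $d_1$.

We first prove a robust estimate for the normalizing signal $r$.

**Proposition 5.** *Fix a frozen linearization with a matching point within $N^{-2}$ of the curve $\chi$, and let $N\ge N_0$. Let $U$ be generated from $y$ by (3)–(6). Suppose that $t_0\ge3M$ and that the residuals of $(Z,U,y)$ are bounded by $\mathcal E$ on $[t_0-3M,t_1]$. Then*
$$
r(t)\le C_N\big(e^{-\kappa(t-t_0)}r(t_0)+\mathcal E\big),\qquad t_0\le t\le t_1 .
$$

**Proof.**

*(a) Growth bound and reduction.* Since $D_k\ge1/M$, (8) and (9) give
$$
|z(t)|\le C\sup_{[t-3M,\,t-1/M]}|z|+C\int_{t-3M}^t|z|+C\mathcal E .
$$
Gronwall's inequality on steps of length $1/M$ yields
$$
r(t')\le Ce^{C(t'-t)}\big(r(t)+\mathcal E\big),\qquad t_0\le t\le t'\le t_1 . \tag{15}
$$
It suffices to prove the following implication for intervals $J=[t_-,t_+]\subset[t_0,t_1]$:
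$$
\mathcal E\le\omega r\ \text{ on }J\quad\Longrightarrow\quad r(t_+)\le C_Ne^{-\kappa(t_+-t_-)}r(t_-). \tag{16}
$$
Indeed, there is nothing to prove if $r(t)\le\mathcal E/\omega$. Otherwise apply (16) from the last earlier time at which $r=\mathcal E/\omega$, or from $t_0$ if there is none. From now on, fix $J$ with $\mathcal E\le\omega r$ on $J$.

*(b) Error equation near the matching point.* Let $J'\subset J$ be an interval on which $\chi(\vartheta)$ is within $2N^{-2}$ of the matching point. Since $\dot\vartheta\le CN^{-4}$, this distance is $O(N^{-2})$ during the preceding $3M$ time units as well.

Let $t\in J'$ and write $r=r(t)$. On $[t-3M,t]$, the signals $\xi$, $Sy$ and $\bar y$ differ by $O(\omega r)$. Put $\tilde h=\hat h-h^\circ$. By (4), (9) and Lemma 3(a),
$$
e_i(t)=(\mathcal R\bar y)_i(t)+B_i(U-K*z)(t-D_i)-(\tilde h(t)*\bar y)_i(t)+O(\omega r).
$$
Insert $\bar y=e+\hat h*\bar y$ in the first term on the right. By (8), replacing the delayed values of $\hat h$ by $\hat h(t)$ costs $O(\omega^2r)$. Hence
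$$
(\mathcal R\bar y)_i(t)=(\mathcal Re)_i(t)+\big(k_i^\sharp[\hat h(t)]*z\big)(t-D_i)+O(\omega r).
$$
Also by (8), $U(t-D_i)=(\hat K(t)*z)(t-D_i)+O(\omega r)$.

Put $\tilde K(t)=\hat K(t)-K^\circ[\hat h(t)]$ and apply Lemma 3(b). Replacing $D_i$ by $\hat D_i$ in the moving averages costs $O(N\cdot N^{-2}r)$. We obtain
$$
(e-\mathcal Re)_i(t)=B_i(\tilde K(t)*z)(t-\hat D_i)-(\tilde h(t)*\bar y)_i(t)+O(\omega r). \tag{17}
$$

*(c) Lyapunov estimate.* With $|\cdot|_F$ the Frobenius norm and $p,c$ as in (12), let
$$
V=\frac1{2\omega N}\sum_l|\tilde K_l|_F^2+\frac1{2\omega}\sum_l\sum_{j<i}c_i\,\tilde h_{l,ij}^2 .
$$
Then $0\le V\le CN$. By (8) and Lemma 3(b), the motion of $K^\circ[\hat h(t)]$ contributes at most $C\omega^{-1}\omega^2|\epsilon|$ to $\dot V$. Thus (6) and (7) give
$$
\dot V\le-\frac1r\sum_i\epsilon_i\Big[\hat B_i(\tilde K(t)*z)(t-\hat D_i)-c_i(\tilde h(t)*\bar y)_i(t)\Big]+C\omega|\epsilon| .
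$$
On $J'$ we have $\hat B_i=c_iB_i+O(N^{-2})$, so (17) gives
$$
\dot V\le-\frac1r\sum_ic_i\,\epsilon_i\,(e-\mathcal Re)_i+C\omega|\epsilon| .
$$
By (5) and (8),
$$
\frac{\epsilon_ie_i}r=\epsilon_i^2+\eta\hat p_i|\epsilon_i|,\qquad
\frac{|e_j(t-s)|}{r(t)}\le e^{\kappa s}\big(|\epsilon_j(t-s)|+\eta\hat p_j(t-s)\big).
$$
Using $\hat p=p+O(N^{-2})$ and $p_i-(\Gamma p)_i\ge1$, we find
$$
\dot V\le-\sum_ic_i\epsilon_i^2+\sum_{i,k,j}c_i|\gamma_{ikj}|e^{\kappa(D_i+D_k)}|\epsilon_i(t)|\,|\epsilon_j(t-D_i-D_k)|-\eta\sum_ic_i|\epsilon_i|+C\omega|\epsilon| .
$$
In the second sum, apply $|ab|\le\frac{p_j}{2p_i}a^2+\frac{p_i}{2p_j}b^2$. By the two inequalities in (12) and the bound $|\epsilon|\le C$, its integral over $J'$ is at most $\int_{J'}\sum_ic_i\epsilon_i^2+C$. For large $N$, we also have $C\omega\le\eta/(2R)$. Integration therefore gives
$$
\int_{J'}|\epsilon|\le CN/\eta=CN^{5/4}. \tag{18}
$$

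*(d) The sweep is trapped.* Suppose that $\vartheta$ increases by more than $\ell+1$ on $J$. Then it crosses an interval $[\vartheta_*,\vartheta_*+N^{-2}]$ with $\chi(\vartheta_*)$ within $N^{-2}$ of the matching point. The time interval $J'$ of this crossing is of the kind considered in (b). But (6) gives $\int_{J'}|\epsilon|=N^2$, which contradicts (18) for large $N$. Thus, whatever the length of $J$,
$$
\int_J|\epsilon|\le(\ell+1)N^4 . \tag{19}
$$

*(e) Small errors force a small signal.* This step holds at any position of the sweep. Let $T_*=(m+4+2k_*)M$, with an integer $k_*$ chosen below. Call a time $t$ *quiet* if
$$[t-T_*,t+M]\subset J\qquad\text{and}\qquad\int_{t-T_*}^{t+M}|\epsilon|\le N^{-2}.$$
We claim that $|z(t)|\le r(t)/2$ at quiet times. In this step, $s\le t+M$.

Since $\hat h$ is bounded and strictly lower triangular, induction over the components in (4) gives
$$|\bar y(s)|\le|e(s)|+C\int_{s-mM}^s|e|.$$
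Also $|\hat S^{-1}|\le C$ and $|e|\le(R\eta+|\epsilon|)r$. Hence
$$
|\xi(s)|\le C\big(\eta+|\epsilon(s)|\big)r(s),\qquad s\ge t-T_*+mM. \tag{20}
$$

Let $\zeta=\xi-\mathcal R\xi$ and $s\ge t-T_*+(m+3)M$. By (20), the average of $|\zeta|$ over $[s-N^{-3/2},s]$ is at most $C(\eta+N^{3/2}N^{-2})r(s)$. By (8), (9) and the variation bounds on $K$ and $h$, the oscillation of $\zeta$ on this interval is at most $C(N\cdot N^{-3/2}r(s)+\mathcal E)$. Therefore $|\zeta(s)|\le C\eta\,r(s)$.

The function $a(s)=\max_i|\xi_i(s)|/(p_ir(s))$ is bounded by $C$ on $J$. In the range of $s$ just considered, (8) and (12) give
$$
a(s)\le(1-1/R)\sup_{[s-2M,s]}a+C\eta .
$$
After $k_*$ iterations, $a\le C(1-1/R)^{k_*}+C\eta$ on $[t-M,t+M]$. Lemma 1(b) and (15) now yield
$$
|z(t)|\le C\big((1-1/R)^{k_*}+\eta\big)r(t),
$$
with $C$ independent of $k_*$ and $N$. Choosing $k_*$ and $N_0$ large proves the claim.

*(f) Decay.* Divide $J$ into unit intervals and one shorter remainder. An interval containing a non-quiet time either lies near an end of $J$, or has $\int|\epsilon|>N^{-2}$ over its $T_*$-neighborhood in $J$. These neighborhoods have bounded overlap. By (19), there are at most $C(\ell+1)N^6$ such intervals. On each of them, $e^{\kappa t}r(t)$ grows by a factor at most $C$, by (15).

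On every other interval, $|z|\le r/2$, so the running maximum $e^{\kappa t}r(t)$ is constant. This proves (16) with $C_N=\exp(C(\ell+1)N^6)$. ∎

**Proof of Theorem 4.**

*(a) Local existence.* We use the classical theorem for quasilinear mixed problems with noncharacteristic boundaries (Li and Yu, 1985). Compatible $C^1$ data near the origin give a unique local $C^1$ solution. It continues as long as its $C^1$ norm is bounded and its values stay in a small fixed neighborhood of the origin.

On a time step shorter than $1/M$, finite propagation speed makes $y$ independent of the input applied during that step. We can thus determine $y$ using any $C^1$ continuation of $U$. Given $y$, equations (3)–(6) form a Volterra system, which is locally Lipschitz because $r\ge r_0e^{-\kappa t}$. It determines a unique $C^1$ input, and hence $Z$. By (8), it remains only to bound
$$\mathcal X(t)=\|Z(t)\|_{C^1}+r(t).$$

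*(b) Bound on the state.* Let $T\ge3M$ be a window length, chosen in (d). Consider an interval $[t_0,t_1]$ of length at most $T$, and freeze the linearization at $t_0$. Let $\bar{\mathcal X}$ and $\bar d$ be the suprema of $\mathcal X$ and $d$ on this interval. Put
$$
\nu=\bar{\mathcal X}+\bar d+\delta(T+1),\qquad\mathcal E=\nu\bar{\mathcal X}+\bar d,\qquad\Phi(t)=e^{-\kappa(t-t_0)}\mathcal X(t_0)+\mathcal E .
$$
Suppose $\nu\le\nu_0$, where $\nu_0\le1/M$ is a small constant. No constant in (b) or (c) depends on $T$.

By Taylor's formula, all residuals are $O(\mathcal E)$. For $t\le t_0+3M$, Lemma 1(a) and (8) give
$$\|Z(t)\|+|z(t)|\le C\Big(\mathcal X(t_0)+\mathcal E+\int_{t_0}^t|z|\Big),$$
and Gronwall's inequality applies. For later times, use Proposition 5 from $t_0+3M$, followed by Lemma 1(c). Together with (8), this gives
$$
\|Z(t)\|+r(t)+|\dot U(t)|\le C_N\Phi(t),\qquad t\in[t_0,t_1]. \tag{21}
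$$

*(c) Bound on the derivatives.* The residuals contain $Z_x$, so we must recover the derivatives from (21). Let $L_k$ be the $k$-th row of $L$, and put $W_k=L_kZ_t$. In the next two displays, subscripts denote total derivatives along the solution. Differentiating $W_k+\lambda_kL_kZ_x=L_kF$ gives, in distributions,
$$
(W_k)_t+(\lambda_kW_k)_x=(L_kF)_t-(\lambda_kL_k)_tZ_x+(\lambda_kL_k)_xZ_t .
$$
Both $W_k$ and the right side are continuous, and $\lambda_k$ is $C^1$. Along the true $k$-characteristics we therefore have
$$
\frac{dW_k}{dt}=(L_kF)_t-(\lambda_kL_k)_tZ_x+\lambda_k(L_k)_xZ_t=(\Sigma Z_t)_k+O(|Z|+\mathcal E).
$$
The last equality uses $L(x,t,0)=I$, $F(x,t,0)=0$ and the drift bound.

Along the same curves, $dZ_j/dt=(1-\Lambda_k/\Lambda_j)\partial_tZ_j+O(|Z|+\mathcal E)$. With $\pi_{kj}$ from (11), the variables $\Theta_k=W_k-\sum_{j\ne k}\pi_{kj}Z_j$ satisfy
$$
\Theta=Z_t+O(|Z|+\mathcal E),\qquad\Big|\frac{d\Theta_k}{dt}-\Sigma_{kk}\Theta_k\Big|\le C_N\Phi .
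$$
Write $\Theta=(\Theta^v,\Theta^u)$. Differentiating the boundary conditions and using (21), we get
$$
|\Theta^u(0,t)-Q\Theta^v(0,t)|+|\Theta^v(1,t)-P\Theta^u(1,t)|\le C_N\Phi(t).
$$
A true $k$-characteristic crosses $[0,1]$ in time $D_k+O(\nu)$, with amplification $b_k(1+O(\nu))$. Also $\Phi(t-s)\le e^{\kappa s}\Phi(t)$.

Let $a$ be the supremum of $|\Theta_i(0,t)|/(p_i\Phi(t))$ over $i\le m$ and $t\in[t_0,t_1]$. Trace $\Theta_i(0,t)$ back through one round trip. If the line $t=t_0$ is reached first, stop there, where $|\Theta|\le C\mathcal X(t_0)$. By (12),
$$a\le(1+C\nu)(1-1/R)\,a+C_N .$$
For small $\nu_0$ this gives $a\le C_N$.

From any other point, at most two characteristic segments lead back to $x=0$ or to $t=t_0$. Hence $\|\Theta(t)\|\le C_N\Phi(t)$. Since $Z_x=A^{-1}(F-Z_t)$, there is a constant $C_1=C_N\ge1$ such that
$$
\mathcal X(t)\le C_1\big(e^{-\kappa(t-t_0)}\mathcal X(t_0)+\nu\bar{\mathcal X}+\bar d\big),\qquad t\in[t_0,t_1]. \tag{22}
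$$

*(d) Contraction.* Choose $T$ with $C_1e^{-\kappa T}\le e^{-\alpha T}/4$. Then choose $\nu_1\le\nu_0$ with $2C_1^2\nu_1\le e^{-\alpha T}/4$. If $\nu\le\nu_1$, then (22) gives
$$\bar{\mathcal X}\le2C_1\big(\mathcal X(t_0)+\bar d\big).$$
On a full window it then gives
$$
\mathcal X(t_0+T)\le\tfrac12e^{-\alpha T}\mathcal X(t_0)+2C_1\bar d .
$$
Take $\delta(T+2)\le\nu_1/2$. Note that $\mathcal X(0)\le C(\|Z_0\|_{C^1}+r_0+d(0))$. Iterating the two bounds over consecutive windows proves (14), with $C_*$ independent of $\delta$, for as long as $\mathcal X\le\nu_1/2$.

Decrease $\delta$ so that $\mathcal X(0)<\nu_1/2$ and $C_*\delta<\nu_1/2$. By continuity, $\mathcal X$ never reaches $\nu_1/2$. The solution is therefore global and satisfies (14).

For a linear plant there are no quadratic remainders. The same argument applies with $\nu=\delta(T+1)$, whatever the size of the data. ∎

## 5. Application to ARZ Traffic and Sharpness of the Rate

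In (1), let $\mathsf p\in C^3$ with $\mathsf p'>0$, and let $V_e\in C^2$. Let $\tau=\tau(x,t,\rho,\mathsf v)>0$, with $1/\tau$ bounded in $C^2$. Fix a congested equilibrium $(\rho^*,\mathsf v^*)$, so that
$$
\lambda:=\mathsf v^*=V_e(\rho^*)>0,\qquad\mu:=\rho^*\mathsf p'(\rho^*)-\mathsf v^*>0 .
$$
The inflow is $\rho\mathsf v(0,t)=q^*+d_0$, where $q^*=\rho^*\mathsf v^*$. One detector measures $y=\mathsf v(0,t)-\mathsf v^*+d_2$. Put
$$
\beta=-\frac{V_e'(\rho^*)}{\mathsf p'(\rho^*)},\qquad
\alpha_*(t)=\frac{\beta\mu-(\beta-1)\lambda}{\lambda+\mu}\int_0^1\frac{dx}{\tau(x,t,\rho^*,\mathsf v^*)} .
$$
Lyu et al. (2025) consider $\beta=1$. We also allow $\beta>1$, where the subcharacteristic condition fails.

For this plant the controller reduces to
$$
\begin{gathered}
U=\hat K*z,\qquad\epsilon=\operatorname{sgn}(y)\big(|y|/r-M\eta\big)_+,\\
\dot{\hat K}_l=\operatorname{Proj}_R\big\{-\omega\,\epsilon\,\varphi_l^{1/N}[z](t-\hat D)^T/r,\ \hat K_l\big\},\qquad
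\dot\vartheta=N^{-4}|\epsilon|,\qquad\hat D=\operatorname{dist}(\vartheta,2M\mathbb Z).
\end{gathered}\tag{23}
$$

**Corollary 6 (Nonlinear ARZ traffic).** *Consider either of the following actuators:*

- *a speed limit $\mathsf v(1,t)=\mathsf v^*+U+d_1$, with any $0<\alpha<\kappa$;*
- *ramp metering $\rho\mathsf v(1,t)=q^*+U+d_1$, with $0<\alpha<\kappa<\inf_t\alpha_*(t)$.*

*For $M$ and then $N$ large enough, the controller (23) achieves (14), provided that $\partial_t(1/\tau)$ is sufficiently small and the data are compatible and satisfy (13). The controller uses the set point and a priori bounds, but not the functions $\tau$, $\mathsf p$ and $V_e$.*

**Proof.** The variables $v=\mathsf v-\mathsf v^*$ and $u=v+\mathsf p(\rho)-\mathsf p(\rho^*)$ diagonalize (1), with speeds $\mathsf v-\rho\mathsf p'(\rho)$ and $\mathsf v$. Both equations have the linearized source $((\beta-1)v-\beta u)/\tau$. The linearized flux is $(\mu v+\lambda u)/\mathsf p'(\rho^*)$. The implicit function theorem puts the boundary conditions in the form (2), with $Q=-\mu/\lambda$, $S=1$ and $B>0$. Assumption 1 holds for large $M$.

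For the speed limit, $P=0$ and hence $\Gamma=0$. For ramp metering, $P=-\lambda/\mu$ and
$$\Gamma(\kappa)=\exp\big[(\kappa-\alpha_*(t))(1/\lambda+1/\mu)\big].$$
In both cases Assumption 2 holds for large $M$.

Since $m=1$, there is no gain $\hat h$. The point $(1/\mu,M,1,0)$ is a matching point, with $c=1/B$, and the sweep in (23) passes through it. Theorem 4 applies. ∎

If $\mu$ is known, as in Lyu et al. (2025), the curve $\chi$ may be constant with $\hat D=1/\mu$. Only the gradient law then remains.

Finally, we show that Assumption 2 is not a limitation of adaptation. The obstruction is of the same high-frequency nature as that of Logemann et al. (1996).

**Proposition 7 (Sharpness).** *Let the plant be linear and time invariant and satisfy Assumption 1, with $m=1$ and $\Gamma\not\equiv0$. Assume that the loop delays $T_k=D_1+D_k$, $k>1$, are rationally independent, which is automatic for $n=1$. Let $\alpha_*\in\mathbb R$ solve $\Gamma(\alpha_*)=1$.*

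*Consider any causal controller, possibly based on the exact model, that returns $U=0$ as long as it has measured only $y=0$. If it guarantees the bound (14) on $\|Z(t)\|_{C^1}$ for all small compatible data and noise, with $r_0$ zero or arbitrarily small, then $\alpha\le\alpha_*$.*

**Proof.** For $s\in\mathbb C$, let $\Psi_s=(\Psi_s^v,\Psi_s^u)$ solve $s\Psi+\Lambda\Psi'=\Sigma\Psi$ with $\Psi(0)=(1,Q)$. Define the entire function
$$\Upsilon(s)=B_0^{-1}\big(\Psi_s^v(1)-P\Psi_s^u(1)\big).$$
The complex triple $e^{st}(\Psi_s,\Upsilon(s),S^{-1})$ has zero residuals. By Lemma 1(b), $\Psi_s$ and $\Upsilon(s)$ are bounded on vertical strips. Since $K$ and $h$ have bounded variation, (9) gives, on such strips,
$$
Be^{-sD_1}\Upsilon(s)=1-\sum_k\gamma_{1k1}e^{-sT_k}+O(1/|s|).
$$

By Kronecker's theorem, there are real $\sigma_j\to\infty$ with $\gamma_{1k1}e^{-\mathrm i\sigma_jT_k}\to|\gamma_{1k1}|$ for every $k$. After the shifts $s\mapsto s+\mathrm i\sigma_j$, the left side converges locally uniformly to $1-\Gamma(-s)$. Hurwitz's theorem gives zeros $s_j$ of $\Upsilon$ with $s_j-\mathrm i\sigma_j\to-\alpha_*$.

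The functions $Z^j=e^{s_jt}\Psi_{s_j}/|s_j|$ solve the plant equations with $U=0$, and their initial $C^1$ norms are bounded. For fixed $t$,
$$\sup_{[0,t]}|v^j(0,\cdot)|\to0,\qquad|\partial_tv^j(0,t)|\to e^{-\alpha_*t}.$$
Take fixed small multiples of their real and imaginary parts, with noise $d_2=-S^{-1}v(0,\cdot)$ on $[0,t]$. The controller measures zero and applies zero, so these are closed-loop solutions. Letting $j\to\infty$ in (14) gives $e^{-\alpha_*t}\le C'e^{-\alpha t}$, with $C'$ independent of $t$. Hence $\alpha\le\alpha_*$. ∎

For these plants, Theorem 4 attains every rate in $(0,\alpha_*)$. If $\alpha_*\le0$, no such controller attains any positive rate. In particular, the ramp-metering threshold in Corollary 6 is sharp, up to its endpoint, for the time-invariant linearized model.

## 6. Conclusion

Under Assumptions 1 and 2, adaptive boundary control of hyperbolic systems requires neither solving nor learning the backstepping kernels. A gradient law for the gains and a finite-dimensional sweep locally stabilize unknown, slowly drifting quasilinear plants, including congested ARZ traffic.

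The nonlinear result concerns classical solutions near a known equilibrium and does not cover shocks. The proof gives large values of $N_0$ and $C_*$ and a very small $\delta$, and no simulations are reported. Practical tuning and useful estimates of the region of attraction remain to be studied.
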